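# Minimax-Optimal Online Learning of Stationary Nash Equilibria via Reusable Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents plan an equilibrium in an estimated model, their value functions depend on the estimation noise and can overfit it. The usual remedy in general-sum Markov games is to estimate each transition distribution in full, at a cost quadratic in the number of states. We show that this cost is unnecessary. We introduce *reusable uncertainty sets*: $f$-divergence balls that are too small to contain the true distribution, but whose dual constraints hold in the directions an adaptive planner uses. With these sets, *Certified Nash Value Iteration (C-NAVI)* has regret $\tilde O(H\sqrt{SAK})$ over $K$ episodes with $S$ states, $A$ joint actions and horizon $H$. The bound has no lower-order term and is minimax optimal up to logarithms for every $K$. In discounted games, every executed policy is stationary. The same construction answers $T_0$ adaptive statistical queries on a domain of size $S$ from $\tilde O(\varepsilon^{-2}\log S\log T_0)$ samples, against any analyst. The best previous bound with logarithmic dependence on $T_0$ scales as $\varepsilon^{-3}$.

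## 1 Introduction

Markov games (Shapley, 1953) model agents with different goals acting in a shared environment. In discounted games the basic solution is a stationary Nash equilibrium, which always exists (Fink, 1964). When the dynamics are unknown, the agents must learn such an equilibrium while they play.

The difficulty is data reuse. A transition distribution has $S$ parameters, but a Bellman update needs only its inner product with one value vector. For a fixed vector, the cost of estimating that product does not depend on $S$. An equilibrium value, however, is computed from the same samples. In single-agent and zero-sum problems the value is unique and stable, which permits leave-one-out arguments (Agarwal et al., 2020; Zhang et al., 2023). General-sum values have neither property. If the kernel is the same at every step, there is also no independence between steps to exploit.

Our algorithm's outline follows the work of Farhat et al. (2026) on distributionally robust games. They run optimistic Nash value iteration with a bonus derived from the dual representation of an $f$-divergence ball. In that design the ball matters only through a few dual variables, attached to the current value vectors. Our construction has a similar feature in ordinary, non-robust games. An uncertainty set does not have to contain the true kernel, as long as the kernel satisfies the dual constraints that the planner uses. We ask:

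***Can general-sum games with stationary dynamics be learned online at the single-agent rate, from the first episode on?***

We show that they can. Our contributions are as follows.

**Hardness of Data Reuse:** An empirical game can have an equilibrium with constant true gap until each pair has $\Omega(S)$ samples. We also record the lower bound $\Omega(H\min\{K,\sqrt{SAK}\})$ on regret.

**Reusable Uncertainty Sets:** We give a deterministic, polynomial-time procedure that certifies dual constraints of a ball of radius $\tilde O(1/N)$ from $N$ samples. The sample is split into logarithmically many batches, each of which corrects the overfitting of the one before. The number of corrections halves from batch to batch, so the last batch is never overfit. This also shows that $2$ is the optimal exponent of $1/\varepsilon$ for adaptive data analysis with many queries on a finite domain.

**Minimax-Optimal Regret:** C-NAVI has regret $\tilde O(H\sqrt{SAK})$ for Nash, correlated (CE) and coarse correlated (CCE) equilibria, with either a discounted or a fixed horizon. It runs in polynomial time apart from equilibrium computation. To our knowledge, this is the first optimal regret bound for stationary equilibria of general-sum games.

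## 2 Problem Formulation

### 2.1 Markov Games with Stationary Dynamics

There are $m$ agents, a state space $[S]$, and $A=\prod_iA_i$ joint actions $\mathbf a$. A pair $z=(s,\mathbf a)$ has an unknown next-state distribution $P^\star_z$, the same at every step. To treat two kinds of episode together, we use a clock $h$ that starts at $1$. After each step the episode continues with probability $\gamma_h$, and the clock becomes $h^+$.

- **Discounted.** The clock has one value, $\gamma_h=\gamma<1$, and $H=1/(1-\gamma)$.
- **Fixed horizon.** Here $h^+=h+1$, $\gamma_h=1$ for $h<H$, and $\gamma_H=0$. Values at clock $H+1$ are zero.

The rewards $r_i(s,h,\mathbf a)\in[0,1]$ are known. A policy specifies distributions $\pi(\cdot|s,h)$ over joint actions, so in the discounted case it is stationary. Agent $i$'s expected total reward is $V_i^\pi(s,h)\in[0,H]$, and $Q_i^\pi$ is the corresponding action value.

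**Solutions.** Let $V_i^{\dagger,\pi}$ be the best value agent $i$ can obtain by deviating alone. For Nash and CCE, a deviation ignores the recommended action, and for Nash $\pi$ must be a product policy. For CE, a deviation may depend on the agent's own recommendation.

**Online learning.** Initial states $s^1,\dots,s^K$ are arbitrary and fixed in advance. In episode $k$ the learner executes $\pi^k$ and observes the trajectory. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k,s^k),\qquad \mathrm{gap}(\pi,s)=\max_i\,(V_i^{\dagger,\pi}-V_i^\pi)(s,1).$$

### 2.2 Uncertainty Sets and Their Duals

Products and functions of vectors are taken coordinatewise. Let $f(t)=(t-1)^2/4$ for $0\le t\le3$ and $f(t)=t-2$ for $t\ge3$, so that $f(t)=\max_{|u|\le1}\{u(t-1)-u^2\}$. For a positive vector $q$, a distribution $p$ lies in the ball $\sum_sq(s)f(p(s)/q(s))\le\rho$ exactly when
$$\langle u,p\rangle\le\langle u+u^2,q\rangle+\rho\tag{1}$$
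holds for all $u\in[-1,1]^S$. We call (1) the *dual constraint* in direction $u$.

## 3 Certified Nash Value Iteration

### 3.1 Reusable Uncertainty Sets

Fix a batch size $n$, a number of calls $T$, and $\delta\in(0,1)$. Set
$$L=\lceil\log_2n\rceil+3,\qquad\Lambda=2\log(2nS),\qquad\iota=\log(16LT/\delta),$$
$$\tau=96L\Lambda\iota/n,\qquad c=12(L+1),\qquad\rho=c(L+1)\tau .$$
Let $\mu_1,\dots,\mu_L$ be the empirical distributions of $L$ independent batches of $n$ samples from $p$, and let $\mu_0=0$. The procedure keeps public vectors $F_1,\dots,F_L\in\mathbb R^S$, initially zero. They determine
$$w_\ell=e^{\min\{F_\ell,1/L\}},\qquad d_\ell=\frac{e^{F_\ell}}{nS},\qquad g_\ell=\prod_{j>\ell}w_j,\qquad q=\sum_{\ell=1}^Lg_\ell d_\ell .$$
Level $\ell$ imitates $\mu_\ell$ by $w_\ell\mu_{\ell-1}+d_\ell$. Substituting these imitations into one another, starting at level $L$, gives the center $q$.

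> **Algorithm 1: Check$(u)$**, for $u\in[-1,1]^S$
>
> 1. For $0\le\ell\le L$, set $u_\ell=u/c+12(L+1-\ell)(u/c)^2$ and $f_\ell=g_\ell u_\ell$.
> 2. For $\ell=1,\dots,L$, test whether
> $$\langle f_\ell,\mu_\ell\rangle\le\langle f_\ell+f_\ell^2,\;w_\ell\mu_{\ell-1}+d_\ell\rangle+\tau.\tag{2}$$
> 3. If every test passes, respond *accept*. Otherwise take the first failing level $\ell$, set $F_\ell\leftarrow F_\ell+f_\ell$, and respond *reject at $\ell$*.

For $V\in[0,H]^S$, define an estimate, a spread and a bonus by
$$\hat v=\frac{\langle V,q\rangle}{\langle\mathbf 1,q\rangle},\qquad\sigma^2=\langle(V-\hat v)^2,q\rangle,\qquad\beta=2\sigma\sqrt\rho+H\rho.\tag{3}$$
Let $\lambda=\min\{1/H,\sqrt\rho/\sigma\}$. To *certify* $V$, we call Check on the three directions
$$u^\pm=\pm\lambda(V-\hat v),\qquad u^\circ=-(V-\hat v)^2/(2H^2),$$
stopping at the first rejection. Certification succeeds if all three are accepted.

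### 3.2 Algorithm Design

Set $J=\lceil\log_2(KH)\rceil$, $M_j=(J+3)2^{j+1}$ for $j\ge-1$, and
$$\delta'=\frac{\delta}{3SA(J+1)},\qquad\theta=3\log(e/\delta'),\qquad T=3m\lceil H\rceil(K+SA2^{J+1}).$$
A fair coin labels each episode as *counting* or *sampling*. Let $\nu_k(z)$ be the number of visits to $z$ in episode $k$. Episode $k$ of C-NAVI has three stages.

**Stage 1: Transition Estimation.** Let $j_k(z)$ be the largest $j\in\{0,\dots,J\}$ such that
$$\sum_{\text{counting }k'<k}\min\{1,\nu_{k'}(z)/M_j\}\ge\theta,\tag{4}$$
and let $j_k(z)=-1$ if there is none. When $j_k(z)=j\ge0$, the pair $z$ uses an instance $(z,j)$ of Algorithm 1 with parameters $(2^j,T,\delta')$. Its sample is the first $(j+3)2^j$ of the stored transitions numbered $M_{j-1}+1,\dots,M_j$ at $z$. Instances keep their state between episodes.

**Stage 2: Certified Optimistic Planning.** Let $U_z[V]=\min\{\max_sV(s),\ \hat v+\beta\}$, computed by (3) from the instance in use. If $j_k(z)=-1$, let $U_z[V]=\max_sV(s)$. A *round* finds a policy $\pi$ and values $\overline V_i\in[0,H]$ satisfying
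$$\begin{aligned}\overline Q_i(s,h,\mathbf a)&=r_i(s,h,\mathbf a)+\gamma_hU_{(s,\mathbf a)}[\overline V_i(\cdot,h^+)],\\ \pi(\cdot|s,h)&\in\mathrm{Equilibrium}\big(\{\overline Q_i(s,h,\cdot)\}_i\big),\\ \overline V_i(s,h)&=\mathbb E_{\mathbf a\sim\pi(\cdot|s,h)}\overline Q_i(s,h,\mathbf a).\end{aligned}\tag{5}$$
It then tries to certify every $\overline V_i(\cdot,h^+)$ with every instance in use. A rejection starts a new round. If there is none, we set $\pi^k=\pi$.

For a fixed horizon, (5) is solved by backward induction, using linear programs in the CE and CCE cases. In the discounted case, $U_z$ is continuous with values in $[0,H]$. Kakutani's theorem, applied to the value update and the stage best responses, therefore gives a Nash solution, which is also a CE and a CCE. The solver may select any solution, provided it does not see the stored transitions.

**Stage 3: Execution and Data Collection.** Toss the coin and execute $\pi^k$. A counting episode updates only the sums in (4). A sampling episode only stores its transitions.

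The learner gives up, and plays arbitrarily, if a needed transition has not been stored or if more than $K+SA2^{J+1}$ rounds are needed in total. We prove that both events are unlikely.

## 4 Hardness of Online Learning

### 4.1 Hardness of Data Reuse

**Proposition 1.** *There is a discounted game with two agents, two actions each and $\gamma=1/2$ with the following property. For every dataset of $1\le N\le(S-2)/4$ transitions per pair, the empirical game has a stationary Nash equilibrium whose true gap is at least $1/8$.*

Equilibrium values therefore cannot be treated as fixed vectors in a concentration inequality.

### 4.2 Hardness of Exploration

**Theorem 2.** *Let $S\ge3$, $H\ge2$ and $A_{\max}=\max_iA_i\ge2$. For every learner there are a game and initial states such that*
$$\mathbb E[\mathrm{Regret}(K)]=\Omega\big(H\min\{K,\sqrt{SA_{\max}K}\}\big).$$

This is a standard reduction from bandits. The class of games with $A$ joint actions includes those with $A_{\max}=A$. Both results are proved in Appendix B.

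## 5 Theoretical Guarantees

### 5.1 Validity of Reusable Uncertainty Sets

An *analyst* chooses each input to Check from the earlier responses and from randomness independent of the sample. It may know $p$.

**Theorem 3.** *For any $p$ and any analyst making at most $T$ calls, the following hold with probability at least $1-\delta$.*

1. *At most $n$ calls are rejected.*
2. *Every accepted $u$ satisfies (1), with the center $q$ at the time of the call.*

*Each call takes $O(LS)$ arithmetic operations.*

The next lemma turns the dual constraints into a Bernstein-type bonus with no term of order $S/n$.

**Lemma 4.** *If $u^+,u^-,u^\circ$ satisfy (1), then $|\langle V,p\rangle-\hat v|\le\beta$. If also $\rho\le1$, then $\beta\le3\sqrt{\rho\,\mathrm{Var}_p(V)}+19H\rho$.*

**Corollary 5 (Adaptive data analysis).** *Given $N\ge3$ samples from a distribution $p$ on $[S]$, a deterministic mechanism answers $T_0$ adaptively chosen queries $V\in[0,1]^S$ in time $\mathrm{poly}(S,N,T_0)$. With probability at least $1-\delta$, every answer is within $3\sqrt{\rho\,\mathrm{Var}_p(V)}+19\rho$ of $\langle V,p\rangle$, where*
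$$\rho=O\!\left(\frac{\log(NS)\,\log(NT_0/\delta)\,\log^4N}{N}\right).$$
*In particular, $N=\tilde O(\varepsilon^{-2}\log S\,\log(T_0/\delta))$ samples give accuracy $\varepsilon$, where $\tilde O$ hides only powers of $\log N$.*

### 5.2 Regret Bound

**Theorem 6.** *Let $\mathcal L=\log(2mSAHK/\delta)$. For Nash, CE and CCE, for both kinds of episode and for every $K\ge1$, C-NAVI satisfies*
$$\mathrm{Regret}(K)=O\big(\min\{HK,\ H\sqrt{SAK}\,\mathcal L^4\}\big)$$
*with probability at least $1-\delta$. It solves (5) $O(SAHK)$ times and otherwise uses $\mathrm{poly}(m,S,A,H,K)$ arithmetic operations.*

A kernel that changes with the step becomes stationary when the step is included in the state. For that model, Theorem 6 gives $\tilde O(\sqrt{H^3SAK})$.

### 5.3 Sample Complexity

Dividing the regret by $K$ gives the following.

**Corollary 7.** *Fix the initial state and any $\varepsilon\in(0,H]$. After $K=\tilde O(H^2SA/\varepsilon^2)$ episodes, the average gap of $\pi^1,\dots,\pi^K$ is at most $\varepsilon$ with probability at least $1-\delta$.*

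## 6 Comparison with Prior Works and Discussion

| Work | Agents | Kernel | Regret, up to logarithms |
|---|---|---|---|
| Zhang et al. (2021) | 1 | stationary | $H\sqrt{SAK}+HS^2A$ |
| Zhang et al. (2024) | 1 | step-dependent | $\sqrt{H^3SAK}$ |
| Liu et al. (2021) | $m$ | step-dependent | $\sqrt{H^4S^2AK}$ |
| Farhat et al. (2026), small TV radius | $m$ | step-dependent, robust | $\sqrt{H^3SAK}+\mathrm{poly}(H)S^2A$ |
| **Theorem 6** | $m$ | step-dependent | $\sqrt{H^3SAK}$ |
| **Theorem 6** | $m$ | stationary, either horizon | $H\sqrt{SAK}$ |
| Lower bound (Theorem 2) | $m$ | stationary, either horizon | $H\min\{K,\sqrt{SA_{\max}K}\}$ |

The additive term in the fourth row comes from summing that paper's lower-order bonus. Both earlier multi-agent results use backward induction and produce nonstationary policies.

For discounted general-sum games with a generative model, Subramanian et al. (2021, Theorems 2 and 3) state that logarithmically many samples in $S$ per pair make every empirical equilibrium accurate. Proposition 1 shows that this statement does not hold for every equilibrium.

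For adaptive data analysis, private multiplicative weights uses $\tilde O(\varepsilon^{-3}\sqrt{\log S}\log T_0)$ samples (Bassily et al., 2016). Lyu and Talwar (2025) proved a matching lower bound for mechanisms that are also accurate on their own sample. Our mechanism is only required to be accurate on the population, and it allows its early batches to be overfit. Up to logarithms, Corollary 5 improves on the earlier bound when $\varepsilon\ll1/\sqrt{\log S}$. Its exponent of $\varepsilon$ is optimal, since a single query already needs $\Omega(\varepsilon^{-2})$ samples.

Our results have three limitations. For prescribed action sets, the gap between $\prod_iA_i$ and $A_{\max}$ remains. Discounted planning needs an oracle, as even stationary CCE are PPAD-hard to compute (Daskalakis et al., 2023). Finally, our logarithms include $\log H$, so we do not settle the strictly horizon-free question of Zhou et al. (2026).

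## 7 Conclusion

General-sum Markov games with stationary dynamics can be learned online with the minimax regret of an MDP of the same size. It suffices to certify the dual constraints that an optimistic planner uses, and a chain of batches does this at the non-adaptive rate. Our argument uses resets to separate counting from sampling, and the single-trajectory case remains open.

## A Related Works

**Markov Games.** Optimistic Nash value iteration for many agents is due to Liu et al. (2021). Farhat et al. (2026) also derive its bonus from the dual of an $f$-divergence ball. The total variance argument is standard (Azar et al., 2017). Decentralized methods avoid the joint action space for correlated notions of equilibrium (Jin et al., 2021; Wang et al., 2023). Their guarantees concern nonstationary output policies and do not charge for exploration.

**Adaptive Data Analysis.** Updating a public model only after a failed test comes from Hardt and Rothblum (2010). Bounding overfitting by the description length of the failures comes from Dwork et al. (2015) and Blum and Hardt (2015). Our potential modifies the variational form of relative entropy used by Nguyen et al. (2010). The new ingredient is the chain of batches and the recursion (8) between their failure counts. Feldman and Steinke (2017) obtain variance-dependent errors with square-root dependence on the number of queries. Elder (2016) and Nissim et al. (2023) restrict what the analyst knows, which we do not.

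## B Proofs of the Hardness Results

**Proof of Proposition 1.** The states are a root, $S-2$ leaves, and an absorbing sink with no reward. Agent 2 always receives zero.

At the root, action 1 of agent 1 pays nothing and leads to a uniformly random leaf. Action 2 pays agent 1 a reward of $1/4$ and leads to the sink. At a leaf, agent 1 receives $1$ if agent 2 plays action 1 and $0$ otherwise, and the game moves to the sink.

Let both agents play 1 at the root. Let agent 2 play 1 at exactly those leaves sampled from the root under $(1,1)$. In the empirical game, agent 1 obtains $1/2>1/4$ at the root, and its actions elsewhere have no effect. This is therefore an equilibrium. Its true value for agent 1 is at most $N/(2(S-2))\le1/8$, while deviating yields $1/4$. ∎

**Proof of Theorem 2.** Only an agent with $A_{\max}$ actions affects the game. Use two absorbing states with rewards $1$ and $0$, and $S'=\min\{S-2,K\}$ initial states with reward $0$. Each initial state starts at least $t=\lfloor K/S'\rfloor$ episodes. From initial state $s$, action $a$ leads to the rewarding state with probability $p_{s,a}$, and otherwise to the other absorbing state. Its value is $(H-1)p_{s,a}$ for both kinds of episode.

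Each initial state is thus a Bernoulli bandit. There is a prior on such bandits under which every learner has expected pseudo-regret $\Omega(\min\{t,\sqrt{A_{\max}t}\})$ in $t$ rounds (Auer et al., 2002, Theorem 5.1 and its proof). Draw the $S'$ bandits independently from this prior and sum their regrets. ∎

## C Proofs for Reusable Uncertainty Sets

Assume without loss of generality that exactly $T$ calls are made. Let $R_\ell=R_\ell(t)$ be the number of rejections at level $\ell$ in the first $t$ calls, and set $R_{L+1}=0$. A vector is *public at time $t$* if it is a function of the analyst's randomness and the first $t$ responses. The vectors $F_\ell$ and the next input are public.

We first define the high-probability event.

**Lemma 8.** *For each $j\in[L]$ and $0\le t\le T$, fix two vectors that are public at time $t$. With probability at least $1-\delta$, each such vector $\phi$ that lies in $[-1,1]^S$ satisfies*
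$$|\langle\phi,\mu_j-p\rangle|\le\langle\phi^2,p\rangle+(R_j+R_{j+1}+1)\,\iota/n.\tag{6}$$

*Proof.* For a fixed $\phi\in[-1,1]^S$ we have $e^{\pm\phi}\le1\pm\phi+\phi^2$. Chernoff's bound then shows that $|\langle\phi,\mu_j-p\rangle|>\langle\phi^2,p\rangle+x/n$ has probability at most $2e^{-x}$.

Fix $j$, and condition on the analyst's randomness and on all other batches. Batch $j$ enters only the tests at levels $j$ and $j+1$. A *script* consists of a time $t$ and the list of calls up to $t$ that were rejected at one of these two levels, together with the levels.

The script determines the first $t$ responses without reference to batch $j$. At a listed call, the response is given. At any other call, it is a rejection at the first failing level outside $\{j,j+1\}$, or acceptance if there is no such level. Each possible script therefore determines two vectors that do not depend on batch $j$.

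At most $(T+1)(2T)^R$ scripts have a list of length $R$. Take $x=(R+1)\iota$ for these, and discard vectors outside $[-1,1]^S$. The total failure probability is at most
$$4L(T+1)\sum_{R\ge0}(2T)^Re^{-(R+1)\iota}\le16LTe^{-\iota}=\delta.\qquad∎$$

Define
$$\psi(y)=\int_0^ye^{\min\{x,1/L\}}dx,\qquad B=4L\Lambda,\qquad G_\ell=\psi(F_\ell),\qquad G_\ell'=G_\ell-G_\ell^2/B.$$
For batch $j$, the first vector in Lemma 8 is $G'_j/(3B)$. The second is $G_{j+1}/(3B)$ if $j<L$. If $j=L$, it is the vector $f_L$ of call $t+1$, or zero when $t=T$. Let $\mathcal E$ be the resulting event.

### C.1 Proof of Theorem 3

We work on $\mathcal E$. From the definitions,
$$0<g_\ell\le e,\qquad|u_\ell|\le2|u|/c,\qquad|f_\ell|\le2e/c\le1.\tag{7}$$

**Step 1: A recursion for the rejections.** Fix a time $t$ and define
$$\Psi_\ell=\langle F_\ell,\mu_\ell\rangle-\langle G_\ell,\mu_{\ell-1}\rangle-\langle\mathbf 1,d_\ell\rangle+1/n .$$
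Lemma 9 below gives $R_\ell\tau\le\Psi_\ell$ and $F_\ell\le\Lambda$. Lemma 10 then gives $F_\ell\le G_\ell'$ and $(G'_\ell)^2\le2G_\ell^2$. It also shows that $G_\ell/(3B)$ and $G'_\ell/(3B)$ lie in $[-1,1]^S$.

For $\ell\ge2$, apply (6) to batches $\ell$ and $\ell-1$:
$$\begin{aligned}\Psi_\ell&\le\langle G_\ell',\mu_\ell\rangle-\langle G_\ell,\mu_{\ell-1}\rangle+\frac1n\\&\le\Big\langle G_\ell'-G_\ell+\frac{(G_\ell')^2+G_\ell^2}{3B},\,p\Big\rangle+\frac{3B\iota}{n}(R_{\ell-1}+2R_\ell+R_{\ell+1}+2)+\frac1n .\end{aligned}$$
The inner product is nonpositive, because $G'_\ell-G_\ell=-G_\ell^2/B$. Since $\tau=24B\iota/n$, we obtain
$$6R_\ell\le R_{\ell-1}+R_{\ell+1}+3\qquad(2\le\ell\le L).\tag{8}$$

**Step 2: The last level never rejects.** We show $R_\ell\le R_{\ell-1}/2$ by downward induction from $R_{L+1}=0$. The claim is trivial if $R_\ell=0$. Otherwise $3\le3R_\ell$ and $R_{\ell+1}\le R_\ell/2$, so (8) gives $\frac52R_\ell\le R_{\ell-1}$.

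Because $\mu_0=0$, we have $R_1\tau\le\Psi_1\le\Lambda+1$, and so $R_1\le n/2$. Hence $\sum_\ell R_\ell\le n$, which is the first claim. Moreover $R_L\le n2^{-L}<1$, so $R_L=0$ at all times.

**Step 3: Accepted directions are valid.** Suppose $u$ is accepted. By (7),
$$f_\ell+f_\ell^2=g_\ell(u_\ell+g_\ell u_\ell^2)\le g_\ell\big(u_\ell+12(u/c)^2\big)=g_\ell u_{\ell-1}.$$
Using $g_\ell w_\ell=g_{\ell-1}$ and $u_{\ell-1}\le u_0$, test (2) implies
$$\langle f_\ell,\mu_\ell\rangle\le\langle f_{\ell-1},\mu_{\ell-1}\rangle+\langle u_0,g_\ell d_\ell\rangle+\tau .$$
Summing over $\ell$ gives $\langle f_L,\mu_L\rangle\le\langle u_0,q\rangle+L\tau$.

Since $R_L=R_{L+1}=0$, inequality (6) gives $\langle f_L-f_L^2,p\rangle\le\langle f_L,\mu_L\rangle+\tau$. Finally, $f_L-f_L^2\ge u/c$ and $u_0=(u+u^2)/c$. Combining these bounds and multiplying by $c$ gives (1). ∎

### C.2 Key Lemmas

**Lemma 9.** *At all times, $\Psi_\ell\ge R_\ell\tau$ and $F_\ell\le\Lambda$.*

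*Proof.* The function $\log\psi'$ is nondecreasing and 1-Lipschitz. Hence $\psi(y+x)-\psi(y)\le\psi'(y)(e^x-1)$ for all real $x,y$. Also $\psi'(F_\ell)=w_\ell$. A rejection at level $\ell$ therefore increases $\Psi_\ell$ by at least
$$\langle f_\ell,\mu_\ell\rangle-\langle e^{f_\ell}-1,\ w_\ell\mu_{\ell-1}+d_\ell\rangle .$$
This exceeds $\tau$, because $e^{f_\ell}-1\le f_\ell+f_\ell^2$ and (2) failed. Initially $\Psi_\ell=0$, and no other response changes it. This proves the first claim.

Let $y=\max_sF_\ell(s)$. Since $\psi\ge-1$, we have $0\le\Psi_\ell\le y+2-e^y/(nS)$. As $y+2\le2e^{y/2}$, it follows that $y\le2\log(2nS)$. ∎

**Lemma 10.** *If $y\le\Lambda$ and $G=\psi(y)$, then $-1\le G\le B$, $y\le G-G^2/B$, and $(G-G^2/B)^2\le2G^2$.*

*Proof.* If $y\le1/L$, then $G\in(-1,1)$ and $y=\log(1+G)\le G-G^2/4$.

Suppose $1/L\le y\le\Lambda$. The function $\psi(y)-y$ is convex, vanishes at $0$, and is at least $1/(2L^2)$ at $1/L$. Thus $G-y\ge y/(2L)$. Also $G^2\le e^{2/L}y^2\le2\Lambda y$. These bounds give $G-y\ge G^2/B$ and $G\le B$.

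In both cases $0\le1-G/B\le1+1/B\le\sqrt2$, which gives the last claim. ∎

### C.3 Proofs of Lemma 4 and Corollary 5

**Proof of Lemma 4.** Since $\langle u^\pm,q\rangle=0$, constraint (1) gives
$$|\langle V,p\rangle-\hat v|\le\lambda\sigma^2+\rho/\lambda\le\beta.$$
Since $u^\circ\in[-1/2,0]^S$, we have $u^\circ+(u^\circ)^2\le u^\circ/2$. Constraint (1) then gives
$$\sigma^2\le2\langle(V-\hat v)^2,p\rangle+4H^2\rho .$$
For $\rho\le1$ this implies $\sigma^2\le6H^2$, and so $\beta\le6H\sqrt\rho$. Therefore $\langle(V-\hat v)^2,p\rangle\le\mathrm{Var}_p(V)+36H^2\rho$, and $\sigma^2\le2\mathrm{Var}_p(V)+76H^2\rho$. Substituting into (3) completes the proof. ∎

**Proof of Corollary 5.** Take the largest $n$ with $nL\le N$, and set $H=1$ and $T=3(T_0+n)$. For each query, repeat certification with the current center until it succeeds, then answer $\hat v$. Answer arbitrarily if the budget of $T$ calls runs out.

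On the event of Theorem 3, at most $n$ attempts fail, so the budget suffices. If $\rho\le1$, Lemma 4 gives the error bound. If $\rho>1$, the bound is trivial. ∎

## D Proof of the Regret Bound

Let $\rho^{(j)}$ be the radius of an instance with batch size $2^j$. Define
$$\kappa=\max\Big\{M_0,\ \max_{0\le j\le J}\rho^{(j)}M_{j+1}\Big\}=O(\mathcal L^6),\qquad\rho_k(z)=\kappa/M_{j_k(z)+1}.$$
Then $\rho_k(z)$ is at least the radius in use at $z$, and it is at least $1$ when $j_k(z)=-1$.

**Lemma 11.** *With probability at least $1-2\delta/3$, the learner never gives up, and for every $k,z,i,h$ the vector $V=\overline V_i(\cdot,h^+)$ of episode $k$ satisfies*
$$0\le U_z[V]-\langle V,P_z^\star\rangle\le6\sqrt{\rho_k(z)\mathrm{Var}_{P_z^\star}(V)}+38H\rho_k(z).\tag{9}$$

*Proof.* **Enough transitions are stored.** Fix $(z,j)$ and put $Y_k=\min\{1,\nu_k(z)/M_j\}$. Given the past, the coin of episode $k$ is independent of its trajectory. Since $(e^{y/3}+e^{-y})/2\le1$ on $[0,1]$, the process
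$$\exp\Big(\tfrac13\sum_{\text{counting}}Y_k-\sum_{\text{sampling}}Y_k\Big)$$
is a supermartingale. By Ville's inequality, it never exceeds $1/\delta'$ with probability at least $1-\delta'$. On that event, (4) implies $\sum_{\text{sampling}}Y_k\ge1$, so at least $M_j$ transitions are stored at $z$. A union bound over $(z,j)$ costs $\delta/3$.

**Each instance faces a legitimate analyst.** For each $z$, draw in advance an infinite i.i.d. list from $P^\star_z$. Sampling episodes take their transitions from these lists in order. Counting episodes use independent randomness. The learner reads only entries that have already been used, so this construction has the law of the online protocol.

Now consider an ideal learner that reads the required entries whether or not they have been used. It agrees with the real learner on the event above. Its decisions use sampling episodes in no other way, and different instances read disjoint entries. For any one instance, the rest of the ideal process is therefore an analyst. Its randomness consists of the other instances' samples, the coins, and the randomness of the counting episodes and the solver. The limit on rounds ensures that it makes at most $T$ calls.

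Theorem 3 thus holds for all instances with probability at least $1-\delta/3$. There are then fewer than $SA2^{J+1}$ rejections in total, so the limit on rounds is never exceeded.

**The estimates are accurate.** In the final round of an episode all calls are accepted, so no center changes. Lemma 4 gives the lower bound in (9) and an upper bound of $2\beta$. This proves (9) when the radius in use is at most $1$. If the radius is larger, or if $j_k(z)=-1$, then $\rho_k(z)\ge1$ and the difference lies in $[0,H]$. ∎

### D.1 Proof of Theorem 6

Write $\mathbb E_k$ for expectation given the history before the coin of episode $k$. Let
$$\omega_k=\mathbb E_k\min\Big\{1,\sum_z\nu_k(z)\rho_k(z)\Big\}.$$
On the event of Lemma 11, Lemma 12 below and the Cauchy–Schwarz inequality give
$$\mathrm{Regret}(K)\le48H\Big(K\sum_k\omega_k\Big)^{1/2}.\tag{10}$$

An episode has expected length $H$. Pairs with $j_k(z)=J$ therefore contribute at most $H\kappa/M_{J+1}\le\kappa/K$ to $\omega_k$. For the other pairs, define
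$$X_k=\mathbf 1\{k\text{ is counting}\}\min\Big\{1,\sum_{z:\,j_k(z)<J}\nu_k(z)\rho_k(z)\Big\}.$$
Then $\omega_k\le\kappa/K+2\mathbb E_kX_k$.

Fix $z$ and $0\le j\le J$. By (4), the terms $\min\{1,\nu_k(z)/M_j\}$ sum to at most $\theta+1$ over the counting episodes with $j_k(z)=j-1$. Since $\kappa\ge1$, it follows that
$$\sum_kX_k\le\kappa SA(J+1)(\theta+1).$$

As $X_k\in[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\log(3/\delta).$$
Hence $\sum_k\omega_k=O(SA\mathcal L^8)$, and (10) gives the claimed bound. The bound $HK$ is trivial. The running time follows from the limit on rounds and $2^{J+1}\le4KH$. ∎

### D.2 Key Lemma

**Lemma 12.** *If (5) and (9) hold in episode $k$, then $\mathrm{gap}(\pi^k,s^k)\le48H\sqrt{\omega_k}$.*

*Proof.* Fix an agent and drop the indices $i$ and $k$. At a triple $(s,h,\mathbf a)$ with $z=(s,\mathbf a)$, write $\gamma=\gamma_h$. Let $P\overline V$ and $\mathrm{Var}$ be the mean and variance of $\overline V(\cdot,h^+)$ under $P^\star_z$. Let $b\ge0$ be the difference in (9), so that
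$$\overline Q=r+\gamma b+\gamma P\overline V\le H .$$

**Optimism.** Under any permitted deviation at $(s,h)$, the equilibrium condition gives
$$\mathbb E[r+\gamma P\overline V]\le\mathbb E[\overline Q]\le\overline V(s,h).$$
Iterating along the episode shows that $V^{\dagger,\pi}\le\overline V$.

**Total variance.** Since $\overline Q^2-\gamma^2(P\overline V)^2\le2H(r+\gamma b)$, we have
$$\gamma\mathrm{Var}\le\gamma P\overline V^2-\gamma^2(P\overline V)^2\le\gamma P\overline V^2-\overline Q^2+2H(r+\gamma b).$$
Sum over an episode under $\pi$ and take expectations. By Jensen's inequality, $\mathbb E_{\mathbf a}\overline Q^2\ge\overline V^2$, so the first two terms telescope to at most zero. Also $\mathbb E\sum_t(r_t+\gamma_tb_t)=\overline V(s^k,1)\le H$. Therefore
$$\mathbb E\sum_t\gamma_t\mathrm{Var}_t\le2H^2 .$$

**Stopping.** Let $t^*$ be the first step at which $\sum_{t\le t^*}\rho(z_t)>1$, and let $t^*=\infty$ if the episode ends first. Both $\Pr(t^*<\infty)$ and $\mathbb E\sum_{t<t^*}\rho(z_t)$ are at most $\omega$.

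Unroll the identity $\overline Q-Q^\pi=\gamma b+\gamma P(\overline V-V^\pi)$ until step $t^*$, and use $\overline Q-Q^\pi\le H$ there. By (9) and the Cauchy–Schwarz inequality,
$$(\overline V-V^\pi)(s^k,1)\le\mathbb E\sum_{t<t^*}\gamma_tb_t+H\omega\le6\sqrt{2H^2\omega}+39H\omega\le48H\sqrt\omega .$$
The right side does not depend on the agent. Together with optimism, this proves the lemma. ∎
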